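\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumptions}[proposition]{Assumptions}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title{Passing-Bablok regression for grouped data -- a short proof of
asymptotic normality, with a correction for overlapping groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-Passing-Bablok regression compares two measurement methods when each
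sample is measured several times. Its confidence intervals rest on a theorem of
Baumdicker and H\"olker, according to which a sign statistic $\tilde C$ of the
slopes between groups is asymptotically normal. Here we give a short proof of
asymptotic normality. It combines Hoeffding's projection with a union bound and
uses no moments beyond the second. The proof covers every continuous error
distribution, any overlap between groups and any number of groups. It shows
that normality holds if and only if the number of points outside a largest
group tends to infinity. For separated groups we recover the stated mean and
variance exactly. For overlapping groups the stated mean and variance are false
in general. We give counterexamples and derive the correct values under the
original assumptions.
\end{abstract}

keywords: Passing-Bablok regression, repeated measurements,
errors-in-variables, Kendall's tau, Hoeffding projection, central limit theorem

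\section{Introduction}

Suppose two measurement methods are related by a line $y=\alpha+\beta x$ and
both are subject to error. Passing-Bablok regression~\cite{PB} estimates $\beta$
by a shifted median of the slopes between pairs of observations. As in
Theil-Sen regression~\cite{Sen}, inference is based on the number of slopes
above $\beta$ minus the number below $\beta$. For data that come in groups of
repeated measurements, Baumdicker and H\"olker~\cite{BH} keep only the slopes
between different groups and call the resulting difference $\tilde C$. Their
main theorem~\cite[Theorem~2]{BH} says that, for a fixed number of groups,
$\tilde C$ is asymptotically normal with mean zero and an explicit variance.
Their argument counts the terms in every even moment of $\tilde C$.

If the groups are separated on the $x$-axis, $\tilde C$ is Kendall's statistic
with ties in one ranking, whose asymptotic normality goes back to
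Terpstra~\cite{Terpstra}. Up to an affine map it is the number of inversions of
a random word. Canfield, Janson and Zeilberger~\cite{CJZ} use the
$q$-multinomial generating function of this number to show that it is
asymptotically normal exactly when the number of letters other than the most
frequent one diverges. If groups overlap, this generating function no longer
applies. One can still use the projection method of Hoeffding~\cite{Hoeffding},
for which Han and Qian~\cite[Theorem~2.1]{HQ} give a version with weights and
non-identical distributions. Such theorems, however, take a lower bound on the
variance as a hypothesis.

We also use Hoeffding's projection, and prove the few lines of it that we need.
Our addition is an elementary lower bound on the variance that holds for all
error distributions and all positions of the groups. The only outside result
required is the central limit theorem for bounded independent summands.

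Part of the theorem in~\cite{BH} cannot be proved, because it is false. For
overlapping groups the mean of $\tilde C$ is not zero, and the variance differs
in general from the stated one. What we prove is asymptotic normality under the
original assumptions, with the correct mean and variance. For separated groups
this is the original statement. The nonzero mean reflects the attenuation of the
Theil-Sen estimate under measurement error, which was studied for ungrouped data
by Sen and Saleh~\cite{SS}. That the classical variance formula needs
restrictive conditions has been pointed out, again for ungrouped data,
in~\cite[Section~2.4]{RD}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:results}
contains the results. In Section~\ref{sec:discussion} we compare them
with~\cite{BH} and give the counterexamples. The proofs follow in
Section~\ref{sec:proofs}.

\section{The regression model for repeated measurements}
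\label{sec:model}

\subsection{Grouped data with errors in both variables}

There are $m\ge2$ groups of sizes $p_1,\dots,p_m\ge1$, and $n=\sum_k p_k$.
Group $k$ has non-random true values $\tilde x_k$ and
$\tilde y_k=\alpha+\beta\tilde x_k$. We label the groups so that
$\tilde x_1\le\dots\le\tilde x_m$.

\begin{assumptions}[grouped data]\label{A}\quad
\begin{itemize}
\item[i)] The observations in group $k$ are
$x_{i,k}=\tilde x_k+\varepsilon_{i,k}$ and $y_{i,k}=\tilde y_k+\eta_{i,k}$ for
$1\le i\le p_k$.
\item[ii)] The $2n$ errors are independent, and all $\beta\varepsilon_{i,k}$ and
$\eta_{i,k}$ have the same continuous distribution function.
\end{itemize}
\end{assumptions}

\begin{assumptions}[separated groups]\label{B}
Almost surely, $x_{i,k}<x_{j,l}$ for all $i,j$ whenever $k<l$.
\end{assumptions}

\begin{remark}
These are Assumptions 2.2 and 2.3 of~\cite{BH}, except that we do not ask the
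errors to have mean zero. Assumptions~\ref{A} hold throughout, while
Assumption~\ref{B} is used only where stated. Continuity in ii) forces
$\beta\neq0$. We take $\beta>0$ from now on. The case $\beta<0$ follows on
replacing $y$ by $-y$, which only changes the sign of $\tilde C$.
\end{remark}

\subsection{Slopes between groups}

\begin{definition}[Block-Passing-Bablok regression~\cite{BH}]
Each of the $N=\frac12(n^2-\sum_kp_k^2)$ unordered pairs of points from
different groups has a slope
\[
 S_{ij}^{kl}=\frac{y_{i,k}-y_{j,l}}{x_{i,k}-x_{j,l}} .
\]
Write $S_{(1)}\le\dots\le S_{(N)}$ for these slopes in increasing order, with
$S_{(j)}=-\infty$ for $j<1$ and $S_{(j)}=\infty$ for $j>N$. The offset $K$ is
the number of slopes below $-1$. The estimate of $\beta$ lies $K$ positions
above the median of this list.
\end{definition}

The numerator and denominator of a slope are independent and have no atoms.
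Hence each slope is almost surely defined and has no atoms, and the rules
in~\cite{BH} for discarding exceptional slopes concern only a null event. We
ignore null events below.

\section{Results}
\label{sec:results}

\begin{definition}
The statistic of interest is
\[
 \tilde C=\sum_{k<l}\sum_{i=1}^{p_k}\sum_{j=1}^{p_l}\sgn(S_{ij}^{kl}-\beta).
\]
For $k\ne l$ put
\[
 \pi_{kl}=\Pp(x_{1,k}<x_{1,l}),\qquad
 \mu_{kl}=-2\pi_{kl}(1-\pi_{kl}),\qquad
 h_{kl}=\E\big[\sgn(S_{11}^{kl}-\beta)\,\big|\,x_{1,k},y_{1,k}\big]-\mu_{kl}.
\]
Let $\nu=n-\max_kp_k$ be the number of points outside a largest group. Finally,
denote the classical variance for tied ranks by
\[
 \sigma_0^2=\frac1{18}\Big(n(n-1)(2n+5)-\sum_kp_k(p_k-1)(2p_k+5)\Big)
 =\frac N3+\frac19\Big(n^3-\sum_kp_k^3\Big).
\]
\end{definition}

\begin{theorem}[mean and variance of $\tilde C$]\label{T1}\quad

(a) Under Assumptions~\ref{A} we have
$\E[\tilde C]=\sum_{k<l}p_kp_l\,\mu_{kl}$ and
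\begin{equation}\label{eq:var}
 \V[\tilde C]=\sum_kp_k\,\E\Big[\Big(\sum_{l\ne k}p_lh_{kl}\Big)^2\Big]
 +\sum_{k<l}p_kp_l\big(1-\mu_{kl}^2-\E[h_{kl}^2]-\E[h_{lk}^2]\big).
\end{equation}
The last sum lies between $0$ and $N$.

(b) If Assumption~\ref{B} holds as well, then $\E[\tilde C]=0$ and
$\V[\tilde C]=\sigma_0^2$. For groups of equal size $p$ this variance is
$\frac n{18}\big(3(n-p)+2(n^2-p^2)\big)$.
\end{theorem}

\begin{theorem}[asymptotic normality of $\tilde C$]\label{T2}
Take a sequence of data sets that satisfy Assumptions~\ref{A}, with
$n\to\infty$.

(a) The convergence
\[
 \frac{\tilde C-\E[\tilde C]}{\sqrt{\V[\tilde C]}}
 \xrightarrow{\ d\ }\mathcal N(0,1)
\]
holds if and only if $\nu\to\infty$. The number of groups, the true values and
the error distribution may all vary with $n$.

(b) If only the group sizes vary, and $p_k/n\to\lambda_k$ for each $k$, then
\begin{equation}\label{eq:limit}
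 n^{-3}\,\V[\tilde C]\to v\qquad\text{and}\qquad
 n^{-3/2}\big(\tilde C-\E[\tilde C]\big)\xrightarrow{\ d\ }\mathcal N(0,v),
\end{equation}
where
$v=\sum_k\lambda_k\,\E\big[(\sum_{l\ne k}\lambda_lh_{kl})^2\big]$.
Moreover, $v>0$ if and only if $\max_k\lambda_k<1$.

(c) If Assumption~\ref{B} holds and $l_m=\lim n^{-3}\sum_kp_k^3$ exists, then
\eqref{eq:limit} holds with $\E[\tilde C]=0$ and $v=\frac19(1-l_m)$. For a fixed
number $m$ of equally large groups, $v=\frac19(1-m^{-2})$.
\end{theorem}

\begin{remark}[range of the theorem]
Whenever $l_m<1$ we have $\nu\to\infty$, because $\sum_kp_k^3\ge(n-\nu)^3$.
Part (a) also gives a non-degenerate limit when one group holds almost all
points, provided $\nu\to\infty$. Since $\nu\ge m-1$, it applies to every design
with $m\to\infty$, for example to duplicate measurements and to ungrouped data.
\end{remark}

The remaining two statements are not needed for the theorems. They show what
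survives of the mean and variance in~\cite{BH} when groups overlap. Under the
null hypothesis $\beta=1$, the centred statistic is $\tilde C+2K$.

\begin{proposition}[the statistic with offset]\label{P}
Let $\beta=1$ and $\tilde D=\tilde C+2K$. Then $\E[\tilde D]=0$. Suppose further
that the errors are normal, and let $q^*_{ku}$ be the probability that the value
of $x+y$ at a point of group $u$ lies between its values at two independent
points of group $k$. Then
\begin{equation}\label{eq:varD}
 \V[\tilde D]=\sigma_0^2-\frac23\sum_k\sum_{u\ne k}p_k(p_k-1)\,p_u\,q^*_{ku}.
\end{equation}
If in addition only the group sizes vary and $\nu\to\infty$, then
$\tilde D/\sqrt{\V[\tilde D]}\xrightarrow{\ d\ }\mathcal N(0,1)$.
\end{proposition}

\begin{corollary}[confidence interval for $\beta$]\label{C}
Let $0<\gamma<1$, let $\Phi$ be the standard normal distribution function, and
put
\[
 M_1=\Big\lfloor\frac{N-\sigma_0\,\Phi^{-1}(1-\gamma/2)}2\Big\rfloor,\qquad
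 M_2=N-M_1+1,\qquad I=[S_{(M_1+K)},S_{(M_2+K)}].
\]
If the groups are separated and $\nu\to\infty$, then
$\Pp(\beta\in I)\to1-\gamma$. Under all the conditions of Proposition~\ref{P},
$\liminf\Pp(\beta\in I)\ge1-\gamma$.
\end{corollary}

\section{Discussion and comparison with the original statements}
\label{sec:discussion}

Define $q_{ku}$ like $q^*_{ku}$, with $x$ in place of $x+y$. Theorem~1
of~\cite{BH} states that
\begin{equation}\label{eq:BH1}
 \V[\tilde C]=\sigma_0^2-\frac29\sum_k\sum_{u\ne k}p_k(p_k-1)\,p_u\,q_{ku},
\end{equation}
and Theorem~2 of~\cite{BH} states asymptotic normality with mean zero and
variance
\begin{equation}\label{eq:BH2}
 \tfrac19n^3(1-l_m-l_o),\qquad
 l_o=\lim n^{-3}\sum_k\sum_{u\ne k}p_k^2\,p_u\,q_{ku}.
\end{equation}
For separated groups all $q_{ku}$ vanish, and these are our
Theorems~\ref{T1}(b) and~\ref{T2}(c). For overlapping groups they fail in three
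ways.

\paragraph{The mean.}
Suppose that in Theorem~\ref{T2}(b) two groups satisfy $0<\pi_{kl}<1$ and
$\lambda_k\lambda_l>0$. Normal errors and equal group sizes are an example. By
Theorem~\ref{T1}, $\E[\tilde C]$ is negative and of order $n^2$, while
$\V[\tilde C]=O(n^3)$. Hence $n^{-3/2}\tilde C\to-\infty$ in probability.

\paragraph{The exact variance.}
For two overlapping groups with one point each,
$\V[\tilde C]=1-\mu_{12}^2<1$, whereas \eqref{eq:BH1} gives $1$.

\paragraph{The asymptotic variance.}
Centring does not repair \eqref{eq:BH2}. Take $\beta=1$ and two equally large
groups with true values $(\frac12,\frac12)$ and errors uniform on
$[-\frac12,\frac12]$. Then $q_{12}=q_{21}=\frac13$, $l_m=\frac14$ and
$l_o=\frac1{12}$, so \eqref{eq:BH2} predicts $v=\frac2{27}$. To find the true
value, let $A(x,y)$ be the area of the part of the unit square that is joined to
$(x,y)$ by a slope above $1$. We have
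$A(x,y)=\frac12(1-y)^2+xy-\frac12x^2$ for $x\le y$, and $A(x,y)=A(1-x,1-y)$. At
a uniform point of the square this gives $\E[A]=\frac14$ and
\[
 \E[A^2]=2\int_0^1\Big(\frac{y(1-y)^4}4+\frac{y^3(1-y)^2}3+\frac{2y^5}{15}\Big)dy
 =\frac{13}{180}.
\]
Both $h_{12}$ and $h_{21}$ are distributed as $2(A-\frac14)$, so
$v=\V[A]=\frac7{720}$. By dominated convergence, the true and the predicted
value are continuous in $\tilde x_2-\tilde x_1$. They therefore also differ for
distinct true values that are close together.

\medskip
The argument in~\cite{BH} treats the ordering of the $x$-values as independent
of the ordering of the residuals $y-\beta x$, although both involve
$\varepsilon$. For separated groups this does no harm, since the order of
$x$-values from different groups is not random. Proposition~\ref{P} describes
an overlapping situation where the required independence does hold. There a
formula of the shape \eqref{eq:BH1} is valid, with $\frac23$ in place of
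$\frac29$. The test of $\beta=1$ depends on $\tilde C+2K$, so the nonzero mean
of $\tilde C$ is compatible with the good coverage in the simulations
of~\cite{BH}. We make no claim about the level of that test for overlapping
groups with non-normal errors.

\section{Proofs}
\label{sec:proofs}

Replacing $y$ by $(y-\alpha)/\beta$ does not change the signs
$\sgn(S_{ij}^{kl}-\beta)$. For the two theorems we may thus assume that
$\alpha=0$ and $\beta=1$, and that all $2n$ errors have the same continuous
distribution function $F$.

Number the points $a=1,\dots,n$ group by group. Call $a$ and $b$
\emph{partners}, written $a\sim b$, if they lie in different groups, and let
$S_{ab}$ be their slope. Sums over $\{a,b\}$ run over the $N$ pairs of partners.
The residuals $r_a=y_a-x_a=\eta_a-\varepsilon_a$ are iid with a continuous
distribution function $G$, and
\begin{equation}\label{eq:Z}
 \tilde C=\sum_{\{a,b\}}Z_{ab},\qquad
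 Z_{ab}=\sgn(S_{ab}-1)=\sgn(x_a-x_b)\sgn(r_a-r_b).
\end{equation}

We use Lindeberg's theorem~\cite[Theorem~27.2]{Billingsley} in the following
form. Let each row of a triangular array consist of independent centred
variables. If the variances of the row sums tend to $1$ and the entries are
bounded in absolute value by constants tending to $0$, then the row sums
converge in distribution to $\mathcal N(0,1)$.

\begin{lemma}[Hoeffding's projection]\label{L}
Let $z_1,\dots,z_n$ be independent. For $a\sim b$ let $Z_{ab}=Z_{ba}$ be any
function of $(z_a,z_b)$ with values $\pm1$, and put
\[
 T=\sum_{\{a,b\}}Z_{ab},\qquad
 g_{ab}=\E[Z_{ab}\mid z_a]-\E[Z_{ab}],\qquad H_a=\sum_{b\sim a}g_{ab}.
\]
Then
\begin{equation}\label{eq:pyth}
 \V[T]=\sum_a\E[H_a^2]+\sum_{\{a,b\}}\rho_{ab},\qquad
 \rho_{ab}=\V[Z_{ab}]-\E[g_{ab}^2]-\E[g_{ba}^2]\in[0,1].
\end{equation}
Along any sequence with $\V[T]/n^2\to\infty$, we have
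$(T-\E[T])/\sqrt{\V[T]}\xrightarrow{\ d\ }\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Let $W_{ab}=Z_{ab}-\E[Z_{ab}]-g_{ab}-g_{ba}$. Integrating $W_{ab}$ over either
$z_a$ or $z_b$ gives zero. So $W_{ab}$ is orthogonal to every bounded function
that does not depend on both $z_a$ and $z_b$. This includes all $g_{cd}$, and
all $W_{cd}$ with $\{c,d\}\neq\{a,b\}$. Hence $\E[W_{ab}^2]=\rho_{ab}$, and the
terms of
\[
 T-\E[T]=\sum_aH_a+\sum_{\{a,b\}}W_{ab}
\]
are pairwise orthogonal. This proves \eqref{eq:pyth}.

Now let $n^2=o(\V[T])$. The second sum has variance at most $n^2$, so after
division by $\sqrt{\V[T]}$ it tends to zero in $L^2$. The $H_a$ are independent
and centred, their variances add up to $(1+o(1))\V[T]$, and
$|H_a|\le2n=o(\sqrt{\V[T]})$. Lindeberg's theorem applies.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

(a) Let $a$ and $b$ lie in groups $k\ne l$. The differences $x_a-x_b$ and
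$y_a-y_b$ are iid, so $S_{ab}$ and $1/S_{ab}$ have the same distribution. This
is the symmetry behind the offset of Passing and Bablok~\cite{PB}. It gives
$\Pp(S_{ab}>1)=\Pp(0<S_{ab}<1)$, and therefore
\begin{equation}\label{eq:mean}
 \E[Z_{ab}]=-\Pp(S_{ab}<0)=-2\pi_{kl}(1-\pi_{kl})=\mu_{kl}\ge-\tfrac12 .
\end{equation}
Summing over pairs gives the mean. Formula \eqref{eq:var} is \eqref{eq:pyth} for
$z_a=(x_a,y_a)$, with the terms collected by groups.

\medskip
(b) We compute slightly more than is needed, for later use in
Proposition~\ref{P}. Let $w_1,\dots,w_n$ be fixed numbers with $w_a\ne w_b$ for
partners. Put $s_{ab}=\sgn(w_a-w_b)$ for partners and $s_{ab}=0$ otherwise, and
let
\[
 T_w=\sum_{\{a,b\}}s_{ab}\sgn(r_a-r_b).
\]
Each term has mean zero. In Lemma~\ref{L} with $z_a=r_a$ we have
$g_{ab}=s_{ab}(2G(r_a)-1)$, where $2G(r_a)-1$ is uniform on $[-1,1]$ and has
variance $\frac13$. Thus $\rho_{ab}=\frac13$ and
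\begin{equation}\label{eq:triples}
 \V[T_w]=\frac N3+\frac13\sum_a\Big(\sum_bs_{ab}\Big)^2
 =\frac N3+\frac19\sum_{a,b,c}\big(s_{ab}s_{ac}+s_{ba}s_{bc}+s_{ca}s_{cb}\big).
\end{equation}
The last sum runs over all $n^3$ ordered triples. Its summand is $0$ if the
triple lies in one group, and $1+1-1=1$ if it meets three groups. If the triple
meets two groups, only one product survives. That product is $-1$ if the
$w$-value of the lone point lies between the other two, and $1$ otherwise.
Writing $B$ for the number of triples with summand $-1$, we get
\begin{equation}\label{eq:Tw}
 \V[T_w]=\frac N3+\frac19\Big(n^3-\sum_kp_k^3-2B\Big)=\sigma_0^2-\frac29B .
\end{equation}
For separated groups, let $w_a$ be the number of the group of $a$. Then
$\tilde C=T_w$ by \eqref{eq:Z}, and $B=0$. \qed

\subsection{Proof of Theorem~\ref{T2}}

The theorem follows from Lemma~\ref{L}, with $z_a=(x_a,y_a)$, and the inequality
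\begin{equation}\label{eq:lower}
 \V[\tilde C]\ge2^{-21}\,n^2\nu .
\end{equation}
The idea is that a point in one of the last groups, with large $\varepsilon$ and
small $\eta$, has slope below $1$ to nearly all of its partners. By
\eqref{eq:mean} this is far from its average behaviour.

To prove \eqref{eq:lower}, fix a largest group. The reflection
$(x,y)\mapsto(-x,-y)$ preserves all slopes and Assumptions~\ref{A}, and it
reverses the order of the groups. So we may assume that at least $\nu/2$ points
come after the fixed group. Let $a$ be one of the last $\lceil\nu/32\rceil$
points. It lies outside the fixed group, so its own group has at most $n/2$
members and it has $n_a\ge n/2$ partners. Fewer than $\nu/32\le n_a/16$ of these
partners come after $a$.

If a partner $b$ satisfies $b<a$, $\varepsilon_b<\varepsilon_a$ and
$\eta_b>\eta_a$, then $x_b<x_a$ and $r_b>r_a$, so that $Z_{ab}=-1$. Hence
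\[
 Z_{ab}\le-1+2\big(\one\{b>a\}+\one\{\varepsilon_b\ge\varepsilon_a\}
 +\one\{\eta_b\le\eta_a\}\big).
\]
Condition on $z_a$, subtract $\E[Z_{ab}]\ge-\frac12$ and sum over the partners
$b$. This gives
\[
 H_a\le n_a\Big(-\frac12+2\Big(\frac1{16}+\big(1-F(\varepsilon_a)\big)+F(\eta_a)\Big)\Big).
\]
The variables $1-F(\varepsilon_a)$ and $F(\eta_a)$ are independent and uniform
on $[0,1]$. With probability $2^{-8}$ both are at most $\frac1{16}$, and then
$H_a\le-n_a/8\le-n/16$. Thus $\E[H_a^2]\ge2^{-16}n^2$ for at least $\nu/32$
points $a$, and \eqref{eq:lower} follows from \eqref{eq:pyth}.

\medskip
(a) If $\nu\to\infty$, then $\V[\tilde C]/n^2\to\infty$ by \eqref{eq:lower}, and
Lemma~\ref{L} gives the normal limit. For the converse, every pair of partners
contains a point outside the fixed group, so
$|\tilde C-\E[\tilde C]|\le2N\le2n\nu$. By \eqref{eq:lower} the standardized
statistic is at most $2^{12}\sqrt\nu$ in absolute value. It cannot tend to
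$\mathcal N(0,1)$ along a subsequence on which $\nu$ is bounded.

\medskip
(b), (c) Dividing the variances in Theorem~\ref{T1} by $n^3$ gives the stated
limits $v$. The convergence in distribution follows from Lemma~\ref{L} if $v>0$,
and from Chebyshev's inequality if $v=0$. In (b), inequality \eqref{eq:lower}
yields $v\ge2^{-21}(1-\max_k\lambda_k)$. If $\max_k\lambda_k=1$, every term in
the formula for $v$ vanishes. \qed

\subsection{Proof of Proposition~\ref{P} and Corollary~\ref{C}}

\begin{proof}[Proof of Proposition~\ref{P}]
We may again take $\alpha=0$. Put $w_a=x_a+y_a$. The pair $\{a,b\}$ contributes
\[
 Z_{ab}+2\cdot\one\{S_{ab}<-1\}=\sgn(|S_{ab}|-1)=\sgn(w_a-w_b)\sgn(r_a-r_b)
\]
to $\tilde D$, so $\tilde D=T_w$. This description by Kendall's statistic in
rotated coordinates is taken from Dufey~\cite{Dufey}. Since $S_{ab}$ and
$1/S_{ab}$ have the same distribution, $\E[\tilde D]=0$.

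For normal errors, $\eta_a+\varepsilon_a$ and $\eta_a-\varepsilon_a$ are jointly
normal and uncorrelated. Hence the vectors $w$ and $r$ are independent. Given
$w$, the statistic $\tilde D$ therefore has mean zero and variance
\eqref{eq:Tw}. The lone point of an ordered triple can stand in three positions,
so
\[
 \E[B]=3\sum_k\sum_{u\ne k}p_k(p_k-1)\,p_u\,q^*_{ku},
\]
and \eqref{eq:varD} follows.

Let $\Psi_k$ be the distribution function of $x+y$ in group $k$, and let $a$ lie
in group $u$. Then
$q^*_{ku}=\E[2\Psi_k(w_a)(1-\Psi_k(w_a))]<\frac12$, because
$\Psi_k(w_a)\neq\frac12$ almost surely. So
$\delta=\min_{k\ne u}(1-2q^*_{ku})$ is positive, and it does not depend on the
group sizes. In \eqref{eq:triples}, every triple that meets more than one group
has an expected summand of at least $\delta$. There are
$n^3-\sum_kp_k^3\ge n^3-n^2\max_kp_k=n^2\nu$ such triples. Hence
$\V[\tilde D]\ge\delta n^2\nu/9$, and Lemma~\ref{L} applies to $\tilde D$ with
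$z_a=(x_a,y_a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C}]
We return to the original coordinates and invert the test as in~\cite{PB,BH}.
If $Q$ slopes lie below $\beta$, then $\tilde C=N-2Q$, and
\[
 \beta\in I\iff M_1+K\le Q<M_2+K\iff|\tilde C+2K|\le N-2M_1 .
\]
The bound $N-2M_1$ differs from $\sigma_0\Phi^{-1}(1-\gamma/2)$ by less than
$2$, and $\sigma_0\to\infty$.

For separated groups, $x_a-x_b$ has a fixed sign for each pair of partners, and
$(y_a-y_b)/\beta$ has the same distribution as $x_a-x_b$. Since $\beta>0$, all
slopes are positive and $K=0$. The first claim now follows from
Theorems~\ref{T1}(b) and~\ref{T2}(a). The second follows from
Proposition~\ref{P}, because $\V[\tilde D]\le\sigma_0^2$.
\end{proof}

\end{document}
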